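# Finding the ε-Weakened ℓ∞ Robustness Radius Is NP^PP-Hard for Networks with Three Hidden Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier is ε-weakened robust at radius $r$ if it errs on less than an ε fraction of the ball of radius $r$ around a test point. Huang et al. search for the largest such radius by bisection, assuming that errors grow with the radius. We study what is possible without this assumption, for $\ell_\infty$ balls in $\mathbb R^n$ and binary ReLU networks with one hidden layer. Finding the radius is $\mathrm{NP}^{\mathrm{PP}}$-hard with three hidden neurons when $\varepsilon=1/2$, and with four for every rational $\varepsilon\in(0,1)$. The version with a possibly exponentially small tolerance $\delta$ on the error proportion is $\mathrm{NP}^{\mathrm{PP}}$-complete in these cases, while for two neurons it is in $\mathrm P^{\mathrm{PP}}$. In our examples the robust radii form $2^{\Omega(n)}$ separate intervals, and the error proportion crosses ε with margin $\delta$ as many as $2^{\Omega(\sqrt{\log(1/\delta)})}$ times. For any fixed number of neurons we prove a matching upper bound of $n^4\,2^{O(\sqrt{\log(1/\delta)})}$.

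**Keywords:** neural network, probabilistic robustness, robustness radius, counting complexity

## 1 Introduction

Worst-case robustness asks a neural network to be correct on an entire ball of perturbations. For random perturbations it is often enough to bound the failure rate. Huang et al. [1] formalize this as ε-weakened robustness (ε-robustness for short) and pose two problems. The *decision problem* asks whether a given radius is ε-robust. The *evaluation problem* asks for the largest ε-robust radius.

They prove that the decision problem is PP-complete on discrete inputs. For evaluation they call the decision procedure inside a binary search. This rests on a monotonicity assumption, which they state without proof. One might hope to remove the assumption with a better search, at least for small networks. After all, there is only one real parameter to optimize, and averaging over a high-dimensional ball smooths the classifier heavily.

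In this paper, we show that already for three hidden neurons no such search runs in polynomial time, unless $\mathrm{NP}^{\mathrm{PP}}=\mathrm P^{\mathrm{PP}}$. The radius alone can select among exponentially many majority votes. All results concern $\ell_\infty$ balls with the volume measure. Networks are binary, have one hidden layer, and have rational weights written in binary. Our contributions are the following.

- We encode the majority votes of any circuit in the set of robust radii of a network. It has three neurons if $\varepsilon=1/2$, and four for any other rational ε (Theorem 1).
- We deduce that evaluation with a given tolerance is $\mathrm{NP}^{\mathrm{PP}}$-complete for these networks. The radius is hard to approximate even within a factor exponential in the dimension (Theorem 3).
- We solve the same problem for two neurons in polynomial time with a PP oracle. So at $\varepsilon=1/2$ the number three is optimal, unless the two classes coincide (Theorem 4).
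- For any fixed number of neurons, we bound the number of crossings of ε with margin $2^{-b}$ by $n^4 2^{O(\sqrt b)}$, and solve evaluation with that many oracle calls. Our example has $2^{\Omega(\sqrt b)}$ crossings (Corollary 2 and Theorem 5).
- In the multi-label extension of [1], hardness holds for linear classifiers with four labels at $\varepsilon=1/2$, while three labels give a problem in $\mathrm P^{\mathrm{PP}}$ (Theorem 6).

Like the PP-hardness in [1], our hardness results use exponentially small margins. For inverse-polynomial margins, sampling on a fine grid of radii takes polynomial time.

## 2 Preliminaries

### 2.1 Networks and ε-Weakened Robustness

Write $t_+=\max(t,0)$. A **$k$-neuron network** is given by
$$g(x)=c_0+\sum_{i=1}^k c_i\,(\ell_i(x))_+ ,\qquad x\in\mathbb R^n,$$
with rational $c_i$ and rational affine functions $\ell_i$. Here $g$ is the score of the wrong label minus the score of the gold label, so the **error set** is $E=\{g>0\}$.

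A **linear classifier with $k$ labels** outputs the first index that maximizes $k$ rational affine scores. Given a set $\Omega$ of acceptable labels, its error set $E$ consists of the inputs labeled outside $\Omega$.

In both cases $E$ is a disjoint union of at most $2^k$ **cells**, each defined by at most $k+1$ strict or weak affine inequalities. For a network, split $E$ by activation pattern. For a linear classifier, split it by label.

We translate the test point to $0$. Throughout, $X$ is uniform on the cube $[-1,1]^n$ of the appropriate dimension.

**Definition 1 ([1]).** The error proportion at radius $r>0$ is $q(r)=\Pr[rX\in E]$. The radius $r$ is **ε-robust** if $q(r)<\varepsilon$. The **ε-robustness radius** $r_*$ is the supremum of the ε-robust radii.

**Definition 2 (evaluation with tolerance).** An instance of EVAL consists of a classifier, rationals $\varepsilon\in(0,1)$ and $0<r_0<R$, and an integer $b\ge1$ in unary. With $\delta=2^{-b}$, the task is to distinguish
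$$\text{YES: }\min_{r_0\le r\le R}q(r)\le\varepsilon-\delta\qquad\text{from}\qquad\text{NO: }\min_{r_0\le r\le R}q(r)\ge\varepsilon+\delta .$$
We say that EVAL is in a class if some language of that class contains all YES instances and no NO instance.

**Definition 3.** The **$\delta$-crossing number** is the greatest length of an increasing sequence of radii at which $q$ is alternately at most $\varepsilon-\delta$ and at least $\varepsilon+\delta$.

### 2.2 Probes

A **probe** takes a rational $r$ and an integer $b'$ in unary, and returns $q(r)$ to within $2^{-b'}$. Bisection on the threshold ε implements a probe with $O(b')$ calls to the decision problem.

**Lemma 1.** (i) For every measurable error set, $|q(r)-q(r')|\le n\,|\ln(r/r')|$. (ii) For networks and linear classifiers, a probe can be answered in polynomial time with a PP oracle.

*Proof.* (i) For $r<r'$, the laws of $rX$ and $r'X$ have total variation distance $1-(r/r')^n\le n\ln(r'/r)$.

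(ii) Divide $[-r,r]^n$ into $M^n$ equal closed subcubes, and count those whose center lies in $E$. This is a #P computation, and $\mathrm P^{\#\mathrm P}=\mathrm P^{\mathrm{PP}}$. Membership in $E$ is constant on any subcube that avoids the at most $(k+1)2^k$ hyperplanes defining the cells. Given a hyperplane, group the subcubes into columns along the coordinate with its largest absolute coefficient. It meets at most $n+1$ subcubes in each column. So the error is at most $(k+1)2^k(n+1)/M$, and an $M$ of polynomial bit length suffices. ∎

## 3 Limitations of Binary Search

Binary search is sound when the robust radii form an interval starting at zero. Our example shows that they can instead record a circuit computation.

Let $C(y,z)$ be a circuit of two-input NAND gates whose output is a gate, with $y\in\{0,1\}^j$ and $j\ge1$. Let $|C|$ count its inputs and gates. Call $y$ **good** if $C(y,z)=1$ for more than half of all $z$.

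**Theorem 1.** Fix a rational $\varepsilon\in(0,1)$. There are pairwise disjoint closed intervals $I_y\subset(1,2)$, for $y\in\{0,1\}^j$, with the following property. From $C$ and an integer $L\ge1$, one can compute in time $\mathrm{poly}(|C|,L)$ a 4-neuron network on $n\le6|C|+6$ inputs, and an integer $b=O(|C|(|C|+L))$, such that with $\delta=2^{-b}$:

1. $g(0)<0$, so a neighborhood of the test point is classified correctly;
2. if $y$ is good, then $q(r)\le\varepsilon-\delta$ for some $r\in I_y$;
3. $q(r)\ge\varepsilon+\delta$ for every $r\ge2^{-L}$ outside $\bigcup_{y\text{ good}}I_y$.

If $\varepsilon=1/2$, three neurons suffice.

Here is an outline of the proof. The average output of one neuron is a spline in $1/r$, up to scaling, with knots at the signed sums of its weights. We choose two neurons whose splines agree except near these sums. Near each sum, their difference is a fixed nonnegative bump times a signed count. A subset-sum encoding makes that count equal to the margin of a majority vote. The remaining neurons turn the difference into a change in error proportion. Section 5 proves the spline identity, and Appendix A completes the construction.

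**Corollary 2.** Fix a rational $\varepsilon\in(0,1)$. For every $j\ge1$ there is a 4-neuron network (3-neuron if $\varepsilon=1/2$) on at most $6j+18$ inputs whose robust radii have at least $2^j$ connected components. Its $\delta$-crossing number is at least $2^j$ for some $\delta=2^{-O(j^2)}$.

*Proof.* Take $L=1$ and the circuit $\mathrm{NAND}(y_0,\mathrm{NAND}(y_0,y_0))$ on inputs $y_0,\dots,y_{j-1}$. Every $y$ is good. Apply part 2 of Theorem 1 inside each $I_y$, and part 3 between consecutive intervals. ∎

## 4 Computational Complexity

E-MAJSAT asks whether a given circuit has a good $y$. It is $\mathrm{NP}^{\mathrm{PP}}$-complete [2].

**Theorem 3.** EVAL is in $\mathrm{NP}^{\mathrm{PP}}$ for networks and linear classifiers of any size. It is $\mathrm{NP}^{\mathrm{PP}}$-hard for 3-neuron networks with $\varepsilon=1/2$, and for 4-neuron networks with any fixed rational $\varepsilon\in(0,1)$. In both cases, for every constant $c$, it is also $\mathrm{NP}^{\mathrm{PP}}$-hard to approximate $r_*$ within a factor $2^{n^c}$ at a correctly classified point.

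*Proof.* For membership, guess $r$ from a grid in $[r_0,R]$ of spacing $r_0\delta/(4n)$. Probe $q(r)$ to within $\delta/4$, and accept if the result is below ε. This is correct by Lemma 1.

For hardness, apply Theorem 1 to an E-MAJSAT instance, and put $r_0=1$ and $R=2$. If a good $y$ exists, we get a YES instance with $1<r_*<2$. Otherwise we get a NO instance with $0<r_*\le2^{-L}$. The bound on $n$ does not depend on $L$, so we may take $L>2n^c$. ∎

Consequently, no polynomial-time search with a PP oracle solves evaluation for three neurons unless $\mathrm{NP}^{\mathrm{PP}}=\mathrm P^{\mathrm{PP}}$. This includes searches that read the weights.

## 5 Methodology

For a weight vector $w$, let
$$G_w(s)=\mathbb E\,(w\cdot X-s)_+ .$$
We use the Fourier transform $\hat f(\xi)=\int f(s)e^{\mathrm i\xi s}ds$, and write $\operatorname{sinc}\xi=\sin\xi/\xi$. The second derivative $G_w''$ is the density of $w\cdot X$, whose transform is $\prod_i\operatorname{sinc}(w_i\xi)$.

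Each weight contributes a factor $1/\xi$, which amounts to one integration. These integrations hide the combinatorics of the weights. We undo them by appending two different lists of small weights and subtracting.

### 5.1 A Nonnegative Bump

For $N\ge2$ and $\varphi\in[0,\pi]$, define $a(\varphi)\in\mathbb R^N$ and $P_\varphi$ by
$$a_i(\varphi)=\frac1{4N}\sqrt{2+\cos\frac{\varphi+2\pi i}{N}},\qquad P_\varphi(\xi)=\prod_{i=1}^N\operatorname{sinc}(a_i(\varphi)\xi).$$

**Lemma 2.** There are a number $\gamma\ge(18N)^{-2N}$ and a continuous probability density $\psi$ supported in $[-\frac12,\frac12]$ such that
$$P_\pi(\xi)-P_0(\xi)=\gamma\,\xi^{2N}\hat\psi(\xi).$$

*Proof.* The Chebyshev polynomial $T_N$ satisfies
$$\prod_{i=1}^N\Big(x-\cos\frac{\varphi+2\pi i}N\Big)=2^{1-N}\big(T_N(x)-\cos\varphi\big).$$
Hence $\prod_i(t-a_i^2)=Q(t)-\lambda\cos\varphi$, where $\lambda=2^{1-N}(4N)^{-2N}$ and the polynomial $Q$ does not depend on $\varphi$. It follows that
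$$\frac{\partial}{\partial\varphi}\prod_i(1-a_i^2z)=\lambda z^N\sin\varphi .$$

Euler's product for the sine gives
$$P_\varphi(\xi)=\prod_{l\ge1}\ \prod_{i=1}^N\Big(1-\frac{a_i^2\xi^2}{\pi^2l^2}\Big).$$
Each inner product is affine in $\cos\varphi$. The outer product converges locally uniformly when $\cos\varphi$ is treated as a complex variable. We may therefore differentiate it factor by factor:
$$\frac{\partial P_\varphi(\xi)}{\partial\varphi}=\lambda\,\xi^{2N}\sin\varphi\sum_{l\ge1}(\pi l)^{-2N}\prod_{i=1}^N\frac{\operatorname{sinc}(a_i\xi)}{1-a_i^2\xi^2/(\pi l)^2}.\tag{1}$$
The singularities of the quotients are removable.

The key point is that each quotient is the transform of a nonnegative function. Let
$$p_l(x)=\tfrac12\big(1-(-1)^l\cos(\pi lx)\big)\quad\text{for }|x|\le1,$$
and $p_l(x)=0$ otherwise. This is a continuous probability density bounded by $1$. Direct integration gives
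$$\hat p_l(\xi)=\frac{\sin\xi}{\xi}-\frac{\xi\sin\xi}{\xi^2-\pi^2l^2}=\frac{\operatorname{sinc}\xi}{1-\xi^2/(\pi l)^2}.$$

Draw $\varphi$ with density $\frac12\sin\varphi$, and independently draw $l$ with probability proportional to $l^{-2N}$. Then draw independent $Y_1,\dots,Y_N$ with density $p_l$. Let $\psi$ be the density of $\sum_ia_i(\varphi)Y_i$. It is a mixture of continuous densities bounded by $4N$, so it is continuous. Its support is as claimed, because $\sum_ia_i\le\sqrt3/4$.

Integrating (1) over $[0,\pi]$ gives the identity with
$$\gamma=2\lambda\sum_{l\ge1}(\pi l)^{-2N}\ge(32\pi^2N^2)^{-N}\ge(18N)^{-2N}.\qquad∎$$

### 5.2 Two Neurons That Display Signed Subset Sums

For $\sigma\in\{\pm1\}^m$, let $\chi(\sigma)=\prod_i\sigma_i$.

**Lemma 3.** Let $m=2N-2$, and let $u\in\mathbb R^m$ have nonzero entries. Put $w=(u,a(\pi))$ and $v=(u,a(0))$ if $(-1)^N\prod_iu_i>0$, and exchange the two otherwise. Then for all real $s$,
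$$G_w(s)-G_v(s)=\frac{\gamma}{\prod_i|2u_i|}\sum_{\sigma\in\{\pm1\}^m}\chi(\sigma)\,\psi(s-u\cdot\sigma).\tag{2}$$

*Proof.* Let $H=G_{(u,a(\pi))}-G_{(u,a(0))}$. Both terms equal $0$ far to the right and $-s$ far to the left. So $H$ is continuous with compact support. Transforming $H''$ and using Lemma 2,
$$-\xi^2\hat H(\xi)=\gamma\,\xi^{2N}\hat\psi(\xi)\prod_{i}\operatorname{sinc}(u_i\xi).$$
Expanding the sines gives
$$\prod_i\operatorname{sinc}(u_i\xi)=\frac{(\mathrm i\xi)^{-m}}{\prod_i2u_i}\sum_\sigma\chi(\sigma)e^{\mathrm i\xi\,u\cdot\sigma}.$$
Since $m=2N-2$, all powers of $\xi$ cancel:
$$\hat H(\xi)=\frac{(-1)^N\gamma}{\prod_i2u_i}\,\hat\psi(\xi)\sum_\sigma\chi(\sigma)e^{\mathrm i\xi\,u\cdot\sigma}.$$
Uniqueness of the Fourier transform and continuity give (2). ∎

## 6 Algorithms

We now show that two features of the example are optimal: the number of neurons at $\varepsilon=1/2$, and the order of the exponent in the number of crossings.

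### 6.1 Two Neurons

**Theorem 4.** For 2-neuron networks and all ε, EVAL can be solved in polynomial time with probes. Hence it is in $\mathrm P^{\mathrm{PP}}$.

*Proof.* We first show that $E$ or its complement is convex. If $c_1c_2\ge0$, then $g$ is convex or concave, and the claim follows. Otherwise, rescale and relabel to get $g=c_0+(\ell_1)_+-(\ell_2)_+$.

- If $c_0\le0$, then $E=\{\ell_1+c_0>(\ell_2)_+\}$ is convex.
- If $c_0>0$, then $\mathbb R^n\setminus E=\{\ell_2\ge(\ell_1)_++c_0\}$ is convex.

Call the convex set $\mathcal K$, and put $V(s)=\Pr[X\in s\mathcal K]$ for $s>0$. The set where $V>0$ is an initial segment of $(0,\infty)$, because the cubes of radius $1/s$ are nested. The set $\{(x,s):s>0,\ x\in[-1,1]^n\cap s\mathcal K\}$ is convex. Brunn's theorem [15] says that the $n$-th root of the volume of the parallel $n$-dimensional sections of a convex set is concave where the sections are nonempty. So $f=V^{1/n}$ is concave where it is positive.

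If $\mathcal K=E$, then $q(1/s)=V(s)$ is minimized at an endpoint of $[1/R,1/r_0]$. Two probes suffice.

Otherwise $q(1/s)=1-V(s)$, and we maximize $f$ by ternary search. Let $s_1<s_2$ trisect the current interval. Estimate $f$ at both points to within $\omega$, using probes of accuracy $(\omega/2)^n$.

- If the estimate at $s_2$ exceeds the one at $s_1$ by more than $2\omega$, then $f(s_2)>f(s_1)$. By concavity we can discard the left third without loss.
- Otherwise $f(s_2)\le f(s_1)+4\omega$. Every point $s$ of the right third with $f(s)>0$ then has $f(s)\le f(s_2)+4\omega$. We discard that third.

By Lemma 1(i), $V$ varies by at most $\delta/4$ on the remaining interval after a polynomial number $t$ of steps. The maximum of $V=f^n$ has dropped by at most $4nt\omega$. Take $\omega=\delta/(16nt)$. A last probe of accuracy $\delta/4$ gives $\min q$ to within $3\delta/4$. ∎

### 6.2 Any Fixed Number of Neurons

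The function $q(1/s)$ can have exponentially many polynomial pieces. At finite precision, far fewer are needed. The next lemma is proved in Appendix B.

**Lemma 4.** Fix $k$. Given a $k$-neuron network or a linear classifier with $k$ labels, rationals $0<r_0<R$, and an integer $D\ge2$, one can cut $[1/R,1/r_0]$ into $n^42^{O_k(D)}$ closed intervals with the following property. On each interval, $q(1/s)$ is uniformly within $2^{k+2-D^2}$ of a polynomial in $s$ of degree less than $D$. The cuts are rational and computable in time $2^{O_k(D)}$ times a polynomial in the input length.

**Theorem 5.** Fix $k$. For $k$-neuron networks and linear classifiers with $k$ labels, the $2^{-b}$-crossing number is at most $n^42^{O_k(\sqrt b)}$. Algorithm 1 solves EVAL with $n^42^{O_k(\sqrt b)}$ probes, in time $2^{O_k(\sqrt b)}$ times a polynomial in the input length.

> **Algorithm 1: evaluation without monotonicity**
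> 1. Let $D\ge2$ be the least integer with $6^D\omega<2^{-b}$, where $\omega=2^{k+2-D^2}$.
> 2. Compute the intervals of Lemma 4.
> 3. On each interval, probe $q(1/s)$ to within $\omega$ at $D$ equally spaced points, including the endpoints. Interpolate by a polynomial of degree less than $D$.
> 4. Answer YES if some interpolant takes a value below ε on its interval, and NO otherwise.

*Proof.* We have $D=O_k(\sqrt b)$. For $D$ equally spaced nodes, the absolute values of the Lagrange basis polynomials sum to at most
$$\sum_{i=0}^{D-1}\frac{(D-1)^{D-1}}{i!\,(D-1-i)!}\le(2e)^{D-1}\le6^{D-1}$$
on the interval. So each interpolant is within $\omega+2\omega\,6^{D-1}\le6^D\omega<\delta$ of $q(1/s)$, and the answer is correct. Step 4 takes polynomial time per interval by real root isolation.

For the crossing number, take any finite alternating sequence of radii, and choose $[r_0,R]$ to contain it. At each of these radii, the interpolant lies strictly on the same side of ε as $q$. A polynomial of degree less than $D$ changes sign at most $D-1$ times, so each interval accounts for at most $D$ of the radii. The bound on the number of intervals does not depend on $r_0$ or $R$. ∎

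Corollary 2 gives $2^{\Omega(\sqrt b)}$ crossings in dimension $O(\sqrt b)$. So the exponent $\sqrt b$ in the crossing bound is optimal, with no complexity assumption.

## 7 Multi-label Extension

Huang et al. also allow several acceptable labels. In that setting no hidden neuron is needed for hardness.

**Theorem 6.** For linear classifiers, EVAL is $\mathrm{NP}^{\mathrm{PP}}$-complete with four labels, $|\Omega|=2$ and $\varepsilon=1/2$. It is $\mathrm{NP}^{\mathrm{PP}}$-complete with six labels for every fixed rational $\varepsilon\in(0,1)$. It is in $\mathrm P^{\mathrm{PP}}$ if $\Omega$ or its complement has at most one label, and in particular for three labels.

*Proof.* Appendix A proves the three conclusions of Theorem 1 for the function $g_0$ in (6). In the notation used there, $g_0=g_1-g_2$ with
$$g_1=x_1-\tau+\eta(1+\theta)(\tilde v\cdot x'-\beta)_++(-K)_+|x_2|,$$
$$g_2=\eta(\tilde w\cdot x'-\beta)_++K_+|x_2|.$$
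One of these is a maximum of two affine functions, and the other is a maximum of at most four. If $\varepsilon=1/2$, then $K=0$ and both are maxima of two.

Use these affine functions as scores. List those of $g_2$ first, and let them form $\Omega$. The error set is exactly $\{g_0>0\}$, so the proof of Theorem 3 applies.

For the last claim, the region of a single label is convex. The search in Theorem 4 therefore applies. ∎

## 8 Related Work

The two problems, the binary search and the multi-label extension come from Huang et al. [1]. Their hardness proof concerns a fixed radius and uses a network that grows with the formula. They give no separate lower bound for evaluation.

That such robustness curves need not be monotone is known in robust control; see Barmish, Lagoa and Tempo [3] and the discussion in [5]. Chen, Zhou and Aravena [4, 5] estimate a whole curve by reusing samples, with overhead linear in the dimension and in $\ln(R/r_0)$. The overlap of nested balls in Lemma 1(i) also underlies their method. Deterministic approximation of the volume of truncated cubes is studied in [14].

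Several neural network problems are known to be $\mathrm{NP}^{\mathrm{PP}}$-complete. In Wäldchen et al. [7], the existential choice is a set of relevant features. In Myrisiotis [8], it is a placement of parameters in a small network, which is compared with a target network of unrestricted size. His binary-gap formulation is analogous to Definition 2. Depth is a known source of exponentially many oscillations [10], and Bournez et al. [9] prove PP-completeness of a majority problem for deep networks of width three. In Theorem 3 the only choice is the radius, and the entire network has three or four hidden neurons.

Several ingredients are classical. The link between cube volumes and signed subset sums belongs to the theory of box splines [11]. It underlies the #P-hardness of volume proved by Dyer and Frieze [6]. Cancelling low-order terms through equal power sums is the idea of the Prouhet–Tarry–Escott problem [13]. Comparisons between weighted sums of uniform variables of equal variance go back to Latała and Oleszkiewicz [12]. Lemma 2 is a higher-order comparison of this kind. We are not aware of an earlier statement of it, or of Lemmas 3 and 4.

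## 9 Conclusion

On $\ell_\infty$ balls, evaluating ε-weakened robustness with tolerance is $\mathrm{NP}^{\mathrm{PP}}$-complete, while a single radius needs only a PP oracle. At $\varepsilon=1/2$, the hardness appears with the third hidden neuron, or with the fourth label of a linear classifier. For a fixed number of neurons, at least four, the worst-case number of crossings with margin $2^{-b}$ is $2^{\Theta(\sqrt b)}$ once the dimension is a large enough multiple of $\sqrt b$, up to a factor polynomial in the dimension.

We have not settled three neurons at $\varepsilon\ne1/2$, or the $\ell_1$ and $\ell_2$ norms. For exact evaluation without a tolerance, we prove hardness only.

## Appendices

### A Complexity Proof

We prove Theorem 1. Identify $y$ with the integer $\sum_{i<j}2^iy_i$, and put
$$\beta=2^{j+2},\qquad S=2^L\beta,\qquad s_y=\frac\beta2+2y+1,\qquad I_y=\Big\{r>0:\Big|\frac\beta r-s_y\Big|\le\frac12\Big\}.$$
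These intervals are closed, pairwise disjoint and contained in $(1,2)$. Under the substitution $s=\beta/r$, the radii $r\ge2^{-L}$ correspond to $0<s\le S$.

**Step 1: from the circuit to signed sums.** We use variables with values $\pm1$, where $+1$ means true:

- a variable $\sigma_0$;
- one variable for each input and each gate, and one slack variable for each gate;
- a duplicate of each variable in the previous item;
- one further copy $\sigma_*$ of the output.

Their number $m$ is even and at most $4|C|+2$.

For each duplicate, and for $\sigma_*$, impose the equation "copy minus original equals zero". For each gate impose
$$\sigma_{\rm in1}+\sigma_{\rm in2}+2\sigma_{\rm gate}-\sigma_{\rm slack}-\sigma_0=0 .$$
Suppose $\sigma_0=1$. The input sums $-2,0,2$ force $(\sigma_{\rm gate},\sigma_{\rm slack})$ to be $(1,-1),(1,1),(-1,-1)$ respectively, so the gate computes NAND. Hence the solutions with $\sigma_0=1$ correspond bijectively to the pairs $(y,z)$. Duplicates cancel in the product $\chi$, so such a solution has $\chi(\sigma)=\sigma_*$. This is $+1$ exactly when $C(y,z)=1$. The solutions with $\sigma_0=-1$ are the negatives of these.

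Write the equations as $A_e(\sigma)=0$ for $e=0,1,\dots$; there are at most $m$ of them. Define $u\in\mathbb Z^m$ by the identity of linear forms
$$u\cdot\sigma=3\cdot2^j\sigma_0+\sum_{i<j}2^i\sigma_{y_i}+4S\sum_e7^eA_e(\sigma).$$
The first two terms have total absolute value less than $\beta\le S$. Since $|A_e(\sigma)|\le6$, the last sum vanishes only at solutions. Therefore:

- a non-solution has $|u\cdot\sigma|\ge3S$;
- the solution for $(y,z)$ has $u\cdot\sigma=s_y$, and its negative has $u\cdot\sigma=-s_y$.

Every variable occurs in some $A_e$, and all coefficients of the $A_e$ have absolute value at most $2$. The same digit argument gives $3S\le|u_i|\le2^{O(|C|+L)}$ for all $i$.

Apply Lemma 3 with $N=m/2+1$. Let $\operatorname{gap}(y)$ be the number of accepting $z$ minus the number of rejecting $z$. For $0<s\le S$, only solutions with $\sigma_0=1$ contribute to (2), so
$$G_w(s)-G_v(s)=\kappa\sum_y\operatorname{gap}(y)\,\psi(s-s_y),\qquad\kappa\ge\kappa_0:=\frac{(18N)^{-2N}}{\prod_i|2u_i|}.\tag{3}$$

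**Step 2: a margin on both sides.** Put
$$U=1+\sum_i|u_i|,\qquad\theta=\frac{\kappa_0}{2U},\qquad W(s)=G_w(s)-(1+\theta)G_v(s).$$
Then $\theta<1$ and $\|w\|_1,\|v\|_1\le U-\frac12$. For $0<s\le S$, Jensen's inequality over all coordinates but the first gives
$$U\ge G_v(s)\ge\mathbb E(|u_1|X_1-S)_+=\frac{(|u_1|-S)^2}{4|u_1|}\ge\frac{|u_1|}9\ge1 .$$

The density $\psi$ is supported in an interval of length one, so it takes a value of at least $1$. A good $y$ has $\operatorname{gap}(y)\ge1$, and every other $y$ has $\operatorname{gap}(y)\le0$. Since $\psi\ge0$ and $\kappa_0-\theta U\ge\theta$, equation (3) gives
$$\begin{aligned}W(\beta/r)&\ge\theta&&\text{for some }r\in I_y,\text{ if }y\text{ is good},\\ W(\beta/r)&\le-\theta&&\text{for all }r\ge2^{-L}\text{ outside the good intervals}.\end{aligned}\tag{4}$$

**Step 3: a cone with error proportion ε.** Let
$$K=\begin{cases}1/(4\varepsilon)&\varepsilon\le1/4,\\2-4\varepsilon&1/4\le\varepsilon\le3/4,\\-1/(4(1-\varepsilon))&\varepsilon\ge3/4,\end{cases}\qquad\Phi(t)=\Pr\big[X_1-K|X_2|>t\big].$$
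Direct integration gives $\Phi(0)=\varepsilon$. Moreover,
$$-\Phi'(t)=\tfrac12\Pr\big[-1\le t+K|X_2|\le1\big].$$
At $t=0$ this equals $\rho:=1/(2\max(1,|K|))$. If $|K|\le\frac12$, it is constant on $[-\frac12,\frac12]$. Otherwise it is Lipschitz with constant $1/(2|K|)\le1$. In both cases,
$$|\Phi(t)-\varepsilon+\rho t|\le t^2/2\qquad\text{for }|t|\le\tfrac12.\tag{5}$$

**Step 4: perturbing the cone.** Compute rational vectors $\tilde w,\tilde v$ within $\ell_1$ distance $\theta/12$ of $w,v$. This needs polynomially many bits of cosines and square roots. Write $x=(x_1,x_2,x')$ with $x'\in\mathbb R^{m+N}$, so that $n=m+N+2\le6|C|+6$. Put
$$\eta=\frac{\rho\theta}{36U^2},\qquad\tau=\frac{2^{-L}\eta\theta}8,\qquad h(x')=(\tilde w\cdot x'-\beta)_+-(1+\theta)(\tilde v\cdot x'-\beta)_+,$$
$$g_0(x)=x_1-K|x_2|-\eta\,h(x')-\tau.\tag{6}$$

Let $q_0$ be the error proportion of $\{g_0>0\}$, and let $r\ge2^{-L}$. Conditioning on $X'$ gives
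$$q_0(r)=\mathbb E\,\Phi(Z),\qquad Z=\frac{\eta\,h(rX')+\tau}{r}.$$
There are three error terms.

- Rounding gives $|\mathbb E\,h(rX')/r-W(\beta/r)|\le(2+\theta)\theta/12\le\theta/4$.
- The bias satisfies $\tau/r\le\eta\theta/8$.
- Since $|h(rX')|/r\le2U$, we have $|Z|\le3U\eta\le\frac12$ and $Z^2/2\le\rho\eta\theta/8$.

Combining these with (5),
$$\big|q_0(r)-\varepsilon+\rho\eta\,W(\beta/r)\big|\le\rho\eta\theta/2 .$$
Let $b$ be the least integer with $2^{-b}\le\rho\eta\theta/2$. Then $b=O(|C|(|C|+L))$. By (4), conclusions 2 and 3 hold for $q_0$. Also $g_0(0)=-\tau<0$.

**Step 5: the network.** With $\Lambda=2+2|K|$, let
$$g(x)=(x_1+Kx_2+\Lambda)_+-2K(x_2)_+-\eta\,h(x')-\Lambda-\tau .$$
This is a 4-neuron network. When $\varepsilon=1/2$ we have $K=0$, and the second neuron disappears.

Because $Kx_2-2K(x_2)_+=-K|x_2|$, we have $g\ge g_0$ everywhere, with equality on $[-2,2]^n$. So $q\ge q_0$ at all radii, with equality for $r\le2$. Since $I_y\subset(1,2)$, all three conclusions pass from $g_0$ to $g$. Every parameter is computable in time $\mathrm{poly}(|C|,L)$. ∎

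### B Piecewise Polynomial Approximation

We prove Lemma 4 by repeatedly differentiating section volumes. A polytope cut from a cube can have about $2n$ facets. We first show that each derivative needs only $O(k)$ of them.

Let $P\subset\mathbb R^d$ be a rational polytope defined by a lower and an upper bound on each coordinate, and by at most $k+1$ further inequalities. Let $s$ denote the last coordinate. For a nonempty face $\Pi$ of $P$, let $\operatorname{len}(\Pi)$ be the length of the interval $s(\Pi)$. Let $\mu_\Pi$ be the law of $s$ under the uniform probability measure on $\Pi$.

**Lemma 5.** If $\operatorname{len}(\Pi)>0$, one can find in polynomial time at most $3k+7$ facets $\Gamma$ of $\Pi$ such that, for some real $\alpha_\Gamma$, the distributional derivative of $\mu_\Pi$ is
$$\mu_\Pi'=\sum_\Gamma\alpha_\Gamma\mu_\Gamma,\qquad\text{with}\qquad\sum_\Gamma|\alpha_\Gamma|\le\frac{2d^2}{\operatorname{len}(\Pi)}.$$

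*Proof.* Let $p,p'\in\Pi$ minimize and maximize $s$, and put $\Delta=p'-p$. Let $M$ be the matrix whose rows are $s$ and the linear parts of the further inequalities. It has at most $k+2$ rows.

The vector $M\Delta/d$ is the average of the $d$ vectors $\Delta_iMe_i$. By Carathéodory's theorem, it equals $\sum_i\lambda_i\Delta_iMe_i$ for a probability vector $\lambda$ with at most $k+3$ nonzero entries. Put $c=\sum_i\lambda_i\Delta_ie_i$.

Each coordinate of $p+c$ lies between those of $p$ and $p'$, and $M(p+c)=M(p+\Delta/d)$. So $p+c$ satisfies every defining inequality, with equality whenever equality holds at both $p$ and $p'$. Thus $p+c\in\Pi$. Also $s(c)=\operatorname{len}(\Pi)/d$.

Each facet of $\Pi$ is obtained by making one defining inequality tight. The facet is parallel to $c$ if the linear part of that inequality vanishes on $c$. So at most $2(k+3)+(k+1)=3k+7$ facets are not parallel to $c$. Linear programming finds $p$, $p'$, $\lambda$ and these facets.

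Let $\nu_\Gamma$ be the outer unit normal of $\Gamma$ within the affine hull of $\Pi$. For smooth $f$, the divergence theorem gives
$$\frac{\operatorname{len}(\Pi)}d\int_\Pi f'(s)=\sum_\Gamma(c\cdot\nu_\Gamma)\int_\Gamma f(s).$$
This is the claimed identity, with
$$\alpha_\Gamma=-\frac{d\,(c\cdot\nu_\Gamma)\operatorname{vol}\Gamma}{\operatorname{len}(\Pi)\operatorname{vol}\Pi}.$$
Each volume is taken in its own dimension, and a point has volume $1$.

Let $\Pi^c$ be the orthogonal projection of $\Pi$ along $c$. The facets facing forward cover it once, and so do those facing backward. Hence
$$\sum_\Gamma|c\cdot\nu_\Gamma|\operatorname{vol}\Gamma=2\|c\|_2\operatorname{vol}\Pi^c .$$
The length of the chord of $\Pi$ in direction $c$ is a nonnegative concave function on $\Pi^c$, and its maximum is at least $\|c\|_2$. Comparison with a cone gives $\operatorname{vol}\Pi\ge\|c\|_2\operatorname{vol}\Pi^c/d$. The bound on $\sum|\alpha_\Gamma|$ follows. ∎

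*Proof of Lemma 4.* Discard the cells of $E$ with empty interior. In the others, make all inequalities weak, which changes them only by null sets. Fix one cell, with inequalities $\ell(x)\le0$, and let $V(s)$ be the probability that $X/s$ lies in it. This function is continuous by Lemma 1(i). The function $q(1/s)$ is the sum of at most $2^k$ such functions.

Put $d=n+1$ and
$$P=\big\{(x,s):\ x\in[-1,1]^n,\ \ 1/R\le s\le1/r_0,\ \ s\,\ell(x/s)\le0\text{ for each }\ell\big\}.$$
The expressions $s\,\ell(x/s)$ are linear in $(x,s)$, so Lemma 5 applies. On $[1/R,1/r_0]$, the value $V(s)$ is $2^{-n}$ times the volume of the section of $P$ at $s$. If $P$ has zero volume, then $V=0$ there. Otherwise $V(s)\,ds=M_0\,\mu_P$ there, and $M_0\le\operatorname{len}(P)$ because $V\le1$.

Build a tree of depth at most $D$ with root $P$. The children of a face are the facets given by Lemma 5, and faces with $\operatorname{len}=0$ have no children. Put $T=d^42^{D+2}$. For every node $\Pi$ of depth less than $D$, place cuts at the ends of $s(\Pi)$ and at the points dividing it into $T$ equal parts. Do this for every cell, and add the cuts $1/R$ and $1/r_0$. The number of cuts is at most
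$$2+2^k(3k+7)^D(T+1)=n^42^{O_k(D)}.$$
Every node is described by the original inequalities, some of them made tight. So each node takes polynomial time, and the cuts are computable in the stated time.

Let $J$ be an open interval between consecutive cuts, and let $\Pi$ be a node of depth less than $D$. If $s(\Pi)$ misses $J$, then $\mu_\Pi$ vanishes on $J$. Otherwise $J$ lies inside one of the $T$ parts of $s(\Pi)$, so $\operatorname{len}(\Pi)\ge T|J|$.

Differentiate $V$ on $J$ a total of $D$ times using Lemma 5, dropping nodes that miss $J$. After the first step, the absolute values of the coefficients sum to at most $2d^2M_0/\operatorname{len}(P)\le2d^2$. Each later step multiplies this sum by at most $2d^2/(T|J|)$. So on $J$ the derivative $V^{(D)}$ is a signed measure of total variation at most
$$2d^2\Big(\frac{2d^2}{T|J|}\Big)^{D-1}.$$
Hence $V^{(D-1)}$ differs from a constant by at most this amount almost everywhere on $J$. Integrating $D-1$ times, $V$ differs on $J$ from a polynomial of degree less than $D$ by at most
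$$2d^2\Big(\frac{2d^2}T\Big)^{D-1}=2d^2\big(2^{D+1}d^2\big)^{-(D-1)}\le2^{2-D^2}.$$
By continuity, the bound extends to the closure of $J$. Summing over the at most $2^k$ cells proves the lemma. ∎
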